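\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\gr}{\nabla}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Spider}{\textsc{Spider}}

\title{\textbf{Reweighted Variance-reduced Clipping:\\ Optimal Complexity for Sums of Generalized-smooth Losses}}
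\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reisizadeh, Li, Das and Jadbabaie showed that clipped {\Spider} finds an $\eps$--stationary point of an average of $n$ functions with $\cO(n+\sqrt n\,\eps^{-2})$ gradients under averaged $(L_0,L_1)$--smoothness. That hypothesis bounds the curvature of the components by the gradient of their \emph{average}. It can fail even when every component is non-negative and $(L_0,L_1)$--smooth. We extend the theorem to a class in which the curvature of a component may also grow, at rate $M$, with its \emph{own} gradient. For non-negative $(L_0,M)$--smooth losses with initial value at most $B$ and initial gap at most $\Delta$, our gradient complexity is of order
\[
n+\frac{nM\Delta}{\eps\,\log(1+\sqrt n M\eps/L)},\qquad L=L_0+M^2B .
\]
This is $n+\sqrt n L\Delta\eps^{-2}$ for small $\eps$. We prove a lower bound for all randomized algorithms that matches it up to an absolute constant, logarithm included. The lower bound holds for all small $\eps$ and, when $L_0\le M^2B$, as soon as the bound exceeds a constant number of passes over the data. Our method recomputes its sampling distribution at every snapshot. Some adaptivity of this kind is necessary: with indices chosen in advance, as in {\Spider} and PAGE, every stepsize rule needs $\Omega(nM^2B\Delta\eps^{-2})$ gradients.
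\end{abstract}

\section{Introduction}

We consider a non-convex objective $F:\reals^d\to\reals$ given in \emph{stochastic} or \emph{finite-sum} form,
\[
F(\bx)=\E_\xi[f(\bx;\xi)]\qquad\text{or}\qquad F(\bx)=\frac1n\sum_{i=1}^n f_i(\bx).
\]
Starting from $\bw_0$ with $F(\bw_0)-\inf F\le\Delta$, we seek an \emph{$\eps$--stationary} point, meaning one with $\norm{\gr F(\bx)}\le\eps$. The cost is the number of component gradients evaluated.

The $(L_0,L_1)$--smoothness of \citet{zhang2020a} lets curvature grow linearly with the gradient norm. \citet{reis} brought variance reduction to this model. For $\eps<L_0/(20L_1)$, their $(L_0,L_1)$--{\Spider} finds a $24\eps$--stationary point with probability $1/2$. It uses $\cO(\eps^{-3})$ gradients in the stochastic setting and $\cO(n+\sqrt nL_0\Delta\eps^{-2})$ in the finite-sum setting. Both orders are optimal already for smooth functions, so the room for improvement lies mainly in the hypothesis. For finite sums, it asks that
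\begin{equation}\label{eq:avg}
\Big(\frac1n\sum_{i=1}^n\norm{\gr f_i(\bx)-\gr f_i(\by)}^2\Big)^{1/2}\le\big(L_0+L_1\norm{\gr F(\bx)}\big)\norm{\bx-\by}
\quad\text{if }\norm{\bx-\by}\le 1/L_1 .
\end{equation}
Near a stationary point of $F$, this is ordinary mean-squared smoothness. The individual gradients need not be small there, since they only have to cancel. A loss whose curvature grows with its gradient then has a large curvature that \eqref{eq:avg} does not allow for.

It is more natural to impose generalized smoothness on each loss. \citet{liang} recently showed that this alone gives no finite dimension-free complexity. Their components are unbounded below, however, while training losses are usually non-negative. This leaves the following question.
\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\emph{Does variance reduction help when each loss is non-negative and generalized-smooth, and what is the optimal gradient complexity?}}}
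\end{center}
Let $M$ be the rate at which the curvature of a component may grow with its own gradient. Our answer is expressed through
\begin{equation}\label{eq:N}
R(\Lambda)=\frac1M\log\Big(1+\frac{\sqrt nM\eps}{\Lambda}\Big),\qquad
\cN(\Lambda)=\frac{n\Delta}{\eps R(\Lambda)}\asymp\frac{\sqrt n\Lambda\Delta}{\eps^2}+\frac{nM\Delta}{\eps\log(e+\sqrt nM\eps/\Lambda)},
\end{equation}
with $R(\Lambda)=\sqrt n\eps/\Lambda$ when $M=0$. Here $\Lambda$ is a mean curvature, and $R(\Lambda)$ is the order of the distance that can be travelled for the price of one pass over the data.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|lcc|}
\hline
Algorithm & Averaged condition \eqref{eq:avg} & Non-negative $(L_0,M)$--smooth losses\\ \hline\hline
Clipped gradient descent & $\cO(nL_0\Delta\eps^{-2})$ & $\cO(nL\Delta\eps^{-2})$\\ \hline
$(L_0,L_1)$--{\Spider} & $\cO(\sqrt nL_0\Delta\eps^{-2})$ & $\Omega(nM^2B\Delta\eps^{-2})$ (\textbf{Theorem \ref{thm:obl}})\\ \hline
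\textbf{Algorithm \ref{alg}} & $\cO(\sqrt nL_0\Delta\eps^{-2})$ & $\cO(\cN(L))$ (\textbf{Corollary \ref{cor}})\\ \hline
Lower bound & $\Omega(\sqrt nL_0\Delta\eps^{-2})^\dagger$ & $\Omega(\cN(L))$ (\textbf{Theorem \ref{thm:lower}})\\ \hline
\end{tabular}
\caption{Finite-sum complexities, omitting the additive $n$. The middle column assumes $L_1\eps\le L_0/20$. In the right column, $F(\bw_0)\le B$ and $L=L_0+M^2B$, and the lower bounds hold in the ranges stated in the theorems. $^\dagger$\citet{fang}, for $n=\cO(L_0^2\Delta^2\eps^{-4})$.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Contributions.} Our main result, Theorem \ref{thm:main}, gives the complexity $\cO(n+\cN(\Lambda))$ under a smoothness condition strictly weaker than \eqref{eq:avg}. Its case $M=0$ contains the finite-sum theorem of \citet{reis}, up to absolute constants and with no restriction on $\eps$. For $M>0$ it needs only a \emph{first} moment of the gradient noise on a sublevel set, which is automatic for non-negative, individually generalized-smooth losses. Theorem \ref{thm:lower} gives a matching lower bound for such losses. In particular, the term in \eqref{eq:N} that is nearly linear in $n$, which has no analogue under \eqref{eq:avg}, is unavoidable. Theorem \ref{thm:obl} shows that methods with preassigned indices lose a factor of up to $\sqrt n$. Table \ref{tab} compares the bounds. As a by-product, Theorem \ref{thm:stoch} sharpens the parameter dependence of the stochastic theorem of \citet{reis}.

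\medskip\noindent\textbf{Notation.} Norms are Euclidean or spectral, $F^*=\inf F$, $[m]=\{1,\dots,m\}$ and $(t)_+=\max\{t,0\}$. We set $1/0=\infty$. In formal statements, $\cO$, $\Omega$ and $\asymp$ hide only absolute constants.

\medskip\noindent\textbf{Related work.}

\smallskip\noindent\textbf{Generalized smoothness and gradient clipping.} The local form of the condition that we use is due to \citet{zhang2020b}. \citet{liang} determine the complexity without variance reduction, in addition to the impossibility result above. \citet{chen} prove an $\cO(\eps^{-3})$ bound for normalized {\Spider} under an expected smoothness condition that does involve the individual gradients. They assume a bound on the noise \emph{variance}. For non-negative losses the standard deviation of the noise can be of order $\sqrt n$ times its mean norm, and Theorem \ref{thm:obl} shows that uniform sampling does pay this factor.

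The closest work on our function class is \citet{rud}. They determine, up to logarithms, the complexity of minimizing a sum of \emph{convex}, lower-bounded, generalized-smooth components. Their inner solver samples components in proportion to local smoothness constants, within a ball of radius $\cO(1/M)$. We use the same sampling principle, but our epochs must leave that ball to attain the logarithm in \eqref{eq:N}.

\smallskip\noindent\textbf{Variance reduction in non-convex optimization.} The recursive estimator is that of SARAH \citep{nguyen} and {\Spider} \citep{fang}; see also PAGE \citep{page}. Importance sampling by gradient norms or smoothness constants is classical \citep{zhao,horvath}. Checking whole epochs with function values, as in Theorem \ref{thm:main}(ii), appears in \citet{wu}.

\smallskip\noindent\textbf{Lower bounds.} Our hard instance builds on several earlier ideas. The chain with a soft projection and a quadratic regularizer follows \citet{carmon}, and the smooth gates follow \citet{arjevani}. \citet{peng} spread a hidden direction over all components to obtain the $\sqrt n$ bound for individually smooth sums. \citet{liang} inflate component gradients with an extra coordinate. \citet{rud} use pairs of exponential components and hide the location of each link. What we add is a gated amplitude that keeps all components non-negative and lets us choose how many components share each link. Optimizing this number gives the sharp bound.

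\section{Preliminaries}

\subsection{$(L_0,L_1)$--smoothness}

\begin{definition}
A differentiable $f$ is $(L_0,L_1)$--smooth, with $L_0,L_1\ge0$, if $\norm{\gr f(\bx)-\gr f(\by)}\le(L_0+L_1\norm{\gr f(\bx)})\norm{\bx-\by}$ whenever $\norm{\bx-\by}\le1/L_1$.
\end{definition}

Our hypothesis imposes \eqref{eq:avg} only on the part of each gradient increment that exceeds what the component's own gradient permits.

\begin{assumption}[Mixed smoothness]\label{as:smooth}
The $f_i$ are differentiable, and there are $L_0,L_1,M\ge0$, not all zero, such that for $\norm{\bx-\by}\le1/(L_1+M)$,
\[
\Big(\frac1n\sum_{i=1}^n\big(\norm{\gr f_i(\bx)-\gr f_i(\by)}-M\norm{\gr f_i(\bx)}\norm{\bx-\by}\big)_+^2\Big)^{1/2}\le\big(L_0+L_1\norm{\gr F(\bx)}\big)\norm{\bx-\by}.
\]
\end{assumption}

For $M=0$ this is exactly \eqref{eq:avg}. For $M>0$ some further hypothesis is necessary, by the result of \citet{liang}.

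\begin{assumption}[First moment of the noise]\label{as:G}
If $M>0$, then $\frac1n\sum_i\norm{\gr f_i(\bx)-\gr F(\bx)}\le G$ whenever $F(\bx)\le F^*+3\Delta$. If $M=0$, nothing is assumed and we put $G=0$.
\end{assumption}

\begin{definition}
For $L_0\ge0$, $M>0$ and $0<\Delta\le B$, let $\cF_n(L_0,M,B,\Delta)$ be the class of averages of $n$ non-negative $(L_0,M)$--smooth functions, in any dimension, with $F(\bw_0)\le B$ and $F(\bw_0)-F^*\le\Delta$. We write $L=L_0+M^2B$.
\end{definition}

Components that are merely bounded below fall in this class after their infima are subtracted, which changes no gradient.

\begin{prop}\label{prop}
Every member of $\cF_n(L_0,M,B,\Delta)$ satisfies Assumptions \ref{as:smooth} and \ref{as:G} with $L_1=0$ and $G=6\sqrt{L_0B}+16MB$. Moreover, $\norm{\gr F(\bw_0)}\le G$.
\end{prop}

The proof is in Appendix \ref{app:prop}. Condition \eqref{eq:avg} does not cover this class. For example, $f_\pm(x,z)=\exp(x+\sin x\pm z)$ satisfy $\norm{\gr^2f_\pm}\le6\norm{\gr f_\pm}$, so they are $(0,12)$--smooth by Gr\"onwall's inequality. Their average is stationary at every point $((2k+1)\pi,0)$, and its Hessian is unbounded along these points. Hence \eqref{eq:avg} fails for all constants.

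\subsection{Gradient clipping}

From now on, let
\[
\bar L_1=L_1+M,\qquad \Lambda=L_0+MG+\bar L_1\eps .
\]
Full-batch clipping provides the baseline. If $F(\bx)\le F(\bw_0)$ and $\norm{\bx-\by}\le1/\bar L_1$, the two assumptions give $\norm{\gr F(\bx)-\gr F(\by)}\le\ell(\bx)\norm{\bx-\by}$, where $\ell(\bx)=L_0+MG+\bar L_1\norm{\gr F(\bx)}$. A gradient step with stepsize $1/\ell(\bx)$ therefore decreases $F$ by at least $\eps^2/(2\Lambda)$, unless $\bx$ is $\eps$--stationary. The resulting cost is $\cO(n+n\Lambda\Delta\eps^{-2})$.

\section{Main Results}

\subsection{Reweighted {\Spider}}

Algorithm \ref{alg} proceeds in \emph{epochs}, each leading from a snapshot $\bw_t$ to the next. It does not need to know $G$, $B$ or $\Delta$.

\begin{algorithm}[h]
\caption{Reweighted {\Spider}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $L_0,L_1,M$, accuracy $\eps$, initial point $\bw_0$. Set $q=\lceil\sqrt n\rceil$ and $\beta=1/64$.
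\For{$t=0,1,\dots$}
\State Set $k=0$ and $\bx_0=\bw_t$. Compute every $\gr f_i(\bx_0)$ and set $\bv_0=\gr F(\bx_0)$.
\State \textbf{if} $\norm{\bv_0}\le\eps$ \textbf{then return} $\bw_t$ \label{line:stop}
\State $s_i=\norm{\gr f_i(\bx_0)-\bv_0}$, \ $s=\frac1n\sum_is_i$, \ $p_i=\frac1{2n}(1+s_i/s)$ \Comment{$p_i=1/n$ if $s=0$}\label{line:p}
\While{$k<q$ and $\norm{\bv_k}>\eps/2$}
\State $\bx_{k+1}=\bx_k-h_k\dfrac{\bv_k}{\norm{\bv_k}}$, where $h_k=\dfrac{\beta\eps}{L_0+\bar L_1\norm{\bv_k}+M(s+k\eps)}$
\State Draw a multiset $\mathcal S$ of $q$ independent indices from $p$.
\State $\bv_{k+1}=\bv_k+\dfrac1q\displaystyle\sum_{i\in\mathcal S}\frac{\gr f_i(\bx_{k+1})-\gr f_i(\bx_k)}{np_i}$, \ $k\gets k+1$
\EndWhile
\State $\bw_{t+1}=\bx_k$
\EndFor
\end{algorithmic}
\end{algorithm}

For $M=0$, the learning rate $h_k/\norm{\bv_k}$ has the same order as that of \citet{reis}.

\medskip\noindent\textbf{Challenge.} When $M>0$, a few components may carry almost all the curvature, and which ones do so changes along the trajectory. The weights $p_i$ handle this at the snapshot, but they go stale, because a component gradient can change by a constant factor over a distance $1/M$. Refreshing the weights that often would cost $nM\Delta/\eps$. We keep the stale weights instead and shorten the steps through the term $Mk\eps$. The step lengths then form a harmonic series, whose sum produces the logarithm in $R(\Lambda)$.

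\subsection{Stochastic setting}

We first record the by-product. A \emph{stochastic epoch} is an epoch of Algorithm \ref{alg} with $M=0$ and without lines \ref{line:stop} and \ref{line:p}. In it, $\bv_0$ is the mean of $q^2$ fresh stochastic gradients, and $\bv_{k+1}-\bv_k$ is the mean of $\gr f(\bx_{k+1};\xi)-\gr f(\bx_k;\xi)$ over $q$ fresh samples.

\begin{theorem}[Stochastic setting]\label{thm:stoch}
Suppose that \eqref{eq:avg} holds with $\E_\xi$ in place of the average, and that the stochastic gradients are unbiased with variance at most $\sigma^2$. For any $\eps>0$, run $K=\lceil512\Delta(L_0+L_1\eps)/(q\eps^2)\rceil$ stochastic epochs with $q=\lceil1+30\sigma/\eps\rceil$. A uniformly chosen element of $\bw_1,\dots,\bw_K$ is $\eps$--stationary with probability at least $1/2$, and the number of gradients is
\[
\cO\Big(\Big(1+\frac\sigma\eps\Big)^2+\Big(1+\frac\sigma\eps\Big)\frac{(L_0+L_1\eps)\Delta}{\eps^2}\Big).
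\]
\end{theorem}
\begin{proof} See Appendix \ref{app:stoch}. \end{proof}

In the range $\eps<L_0/(20L_1)$, this replaces the coefficient $L_1+24L_0^2/L_1$ of $\Delta\sigma\eps^{-3}$ in \citet[Theorem 3]{reis} by $\cO(L_0)$. It amounts to a retuning, and the order in $\eps$ is theirs.

\subsection{Finite-sum setting}

\begin{theorem}[Finite-sum setting]\label{thm:main}
Let Assumptions \ref{as:smooth} and \ref{as:G} hold, let $\eps>0$ be arbitrary, and let $\Lambda=L_0+MG+(L_1+M)\eps$. Any point returned by Algorithm \ref{alg} is $\eps$--stationary.
\begin{itemize}
\item[(i)] With probability at least $1/2$, the algorithm returns after $\cO(n+\cN(\Lambda))$ gradient evaluations.
\item[(ii)] Suppose that the oracle also gives $f_i(\bx)$. Reset $\bw_{t+1}$ to $\bw_t$ whenever $F(\bw_{t+1})>F(\bw_t)$ and $\bw_{t+1}$ is not $\eps$--stationary. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the algorithm returns after $\cO(n\log(e/\delta)+\cN(\Lambda))$ queries.
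\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

For $M=0$, part (i) reads $\cO(n+\sqrt n(L_0+L_1\eps)\Delta\eps^{-2})$ under \eqref{eq:avg} alone. This recovers Theorem 4 of \citet{reis}.

\begin{corollary}\label{cor}
On $\cF_n(L_0,M,B,\Delta)$, Theorem \ref{thm:main} holds with $\cN(L)$ in place of $\cN(\Lambda)$.
\end{corollary}
\begin{proof}
Take $G$ from Proposition \ref{prop}. If $\eps\ge G$, the algorithm returns $\bw_0$. Otherwise $\Lambda\le L_0+2MG\le38L$, and $R(38L)\ge R(L)/38$ by concavity of the logarithm.
\end{proof}

\noindent\textbf{Proof sketch.} Both theorems follow from one statement about a single epoch.

\begin{lemma}[One epoch]\label{lem:epoch}
Consider an epoch from a fixed point $\bw$, either under Assumption \ref{as:smooth} or in the setting of Theorem \ref{thm:stoch}. Let $\bw^+$ be its last point, let $E$ be the event that it makes all $q$ steps, and put
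\[
\bar h_k=\frac{\beta\eps}{L_0+\bar L_1\eps/2+M(s+k\eps)},\qquad H=\sum_{k=0}^{q-1}\bar h_k .
\]
There is a random variable $Z\ge0$ with $\E Z\le1/16$ such that
\begin{gather}
F(\bw^+)\le F(\bw)-\eps H\big(\tfrac12\mathbf 1_E-Z\big),\label{eq:descent}\\
\pr\big(E^c\text{ and }\norm{\gr F(\bw^+)}>\eps\big)\le1/64.\label{eq:early}
\end{gather}
\end{lemma}

So an epoch typically either ends at an $\eps$--stationary point or gains a constant fraction of $\eps H$. On the sublevel set, $H\ge\beta R(\Lambda)$. A supermartingale argument keeps the snapshots in that set.

\medskip\noindent\textbf{Lower bounds.} An algorithm may be randomized, may query $(f_i(\bx),\gr f_i(\bx))$ at arbitrary $i$ and $\bx$, and may output any point.

\begin{theorem}[All algorithms]\label{thm:lower}
There are absolute constants $c_*,C_*>0$ with the following property. Let $n\ge2$ and $\cN(L)\ge C_*n$, and suppose that
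\[
L_0\le M^2B\qquad\text{or}\qquad n\eps^2\le c_*L_0B .
\]
For every algorithm that makes at most $c_*\cN(L)$ queries, there is a member of $\cF_n(L_0,M,B,\Delta)$ on which its output is $\eps$--stationary with probability at most $1/4$.
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

For fixed $n\ge2$, $L_0$, $M$, $B$ and $\Delta$, the hypotheses hold for all small $\eps$. When $L_0\le M^2B$ they also cover the regime in which the second term of \eqref{eq:N} dominates.

We say that an algorithm has \emph{preassigned indices} if its sequence of component indices is a function of its random seed and the class parameters only. Its query points may depend on the answers in any way. This includes SVRG, SARAH, {\Spider} and PAGE with preset batch sizes and sampling probabilities, under any clipping or stepsize rule.

\begin{theorem}[Preassigned indices]\label{thm:obl}
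Let $n\ge2$ and $M^2B\Delta\ge2C_*\eps^2$. An algorithm with preassigned indices that finds an $\eps$--stationary point with probability at least $1/2$ on all of $\cF_n(L_0,M,B,\Delta)$ needs $\Omega(nM^2B\Delta\eps^{-2})$ queries.
\end{theorem}
\begin{proof} See Appendix \ref{app:obl}. \end{proof}

For $L_0\le M^2B$, such methods are thus no better than full-batch clipping in the worst case. Algorithm \ref{alg} is faster by a factor of order $\sqrt n$ when $\eps$ is small.

\section{Conclusion}

Variance-reduced clipping extends to losses whose curvature grows with their own gradients, provided the sampling distribution follows those gradients. For non-negative losses the optimal complexity is $\cN(L)$, up to absolute constants, throughout the range of Theorem \ref{thm:lower}. We do not claim optimality when both $L_0>M^2B$ and $n\eps^2>c_*L_0B$, where subsampled snapshots may help. We also prove no lower bound for the term $L_1\eps$ in $\Lambda$. Our hard instances are high-dimensional, and the complexity in fixed dimension is not addressed.

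\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{thm:stoch}}\label{app:stoch}

We use Lemma \ref{lem:epoch}, which is proved in Appendix \ref{app:epoch}. Here $H$ is the same in every epoch, and $H\ge q\eps/(64(L_0+L_1\eps))$. Hence $K\ge8\Delta/(\eps H)$. Let $E_t$ be the event that epoch $t$ makes all $q$ steps. Summing \eqref{eq:descent} over the epochs and taking expectations gives
\[
\frac1K\sum_{t=0}^{K-1}\pr(E_t)\le\frac{2\Delta}{\eps HK}+\frac18\le\frac38 .
\]
By \eqref{eq:early}, the output fails to be $\eps$--stationary with probability at most $3/8+1/64<1/2$. An epoch uses at most $3q^2$ gradients, so the total is at most $3q^2+1536\,q\Delta(L_0+L_1\eps)\eps^{-2}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The output is $\eps$--stationary by line \ref{line:stop}. An epoch uses at most $n+2q^2=\cO(n)$ queries, so it suffices to count epochs. Write $R=R(\Lambda)$. If an epoch starts at $\bw$ with $F(\bw)\le F^*+3\Delta$, then $Ms\le MG$, and therefore
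\begin{equation}\label{eq:H}
H\ge\sum_{k=0}^{q-1}\frac{\beta\eps}{\Lambda+Mk\eps}\ge\int_0^{\sqrt n}\frac{\beta\eps\,\mathrm du}{\Lambda+Mu\eps}=\frac R{64}.
\end{equation}

\noindent\emph{Part (i).} Call $\bw$ \emph{good} if it is $\eps$--stationary, or if an epoch from $\bw$ ends at an $\eps$--stationary point with probability at least $3/4$. If $\bw$ is not good, then \eqref{eq:early} gives $\pr(E)\ge1/4-1/64$. If in addition $F(\bw)\le F^*+3\Delta$, then \eqref{eq:descent} and \eqref{eq:H} give
\[
\E F(\bw^+)\le F(\bw)-\eps H\Big(\frac{15}{128}-\frac1{16}\Big)\le F(\bw)-\kappa,\qquad\kappa:=\frac{\eps R}{1280}.
\]
Let $Y_t=F(\bw_t)-F^*+\kappa t$, and let $t^*$ be the first $t$ at which $\bw_t$ is good or $Y_t>3\Delta$. Then $t^*\le1+3\Delta/\kappa$ always. By the last display, $Y_{\min\{t,t^*\}}$ is a non-negative supermartingale, and $Y_0\le\Delta$. Markov's inequality gives $\pr(Y_{t^*}>3\Delta)\le1/3$.

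So $\bw_{t^*}$ is good with probability at least $2/3$. Given this, one of $\bw_{t^*}$ and $\bw_{t^*+1}$ is $\eps$--stationary with probability at least $3/4$. Thus, with probability at least $1/2$, the algorithm returns after at most $2+3840\Delta/(\eps R)$ epochs and one more full gradient.

\medskip\noindent\emph{Part (ii).} Until the algorithm returns, $F(\bw_t)$ is non-increasing, so \eqref{eq:H} applies to every epoch. We have $\pr(Z>1/4)\le1/4$. Hence, with conditional probability at least $1-1/4-1/64>1/2$, an epoch either ends at an $\eps$--stationary point or decreases $F$ by at least $\eps H/4\ge\eps R/256$.

Such a decrease can occur at most $J=\lfloor256\Delta/(\eps R)\rfloor$ times. The number of epochs is therefore stochastically dominated by the number of fair coin tosses needed to see $J+1$ heads. By the Chernoff bound, this is $\cO(J+\log(e/\delta))$ with probability at least $1-\delta$. \qed

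\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We take $\bw_0=0$. We first build a random family at unit scale, then state four lemmas about it, and finally rescale.

\medskip\noindent\textbf{The hidden data.} Fix positive integers $T,m,r,d_0$ and a number $A>0$. Write $\bx=(\bx^1,\dots,\bx^T)$ with $\bx^j\in(\reals^{d_0})^m$. For each \emph{link} $j\in[T]$ and \emph{group} $g\in[m]$, draw independently
\begin{itemize}
\item a unit vector $\bu_{jg}\in(\reals^{d_0})^m$ supported on the $g$-th sub-block, where its entries are independent and uniform in $\{\pm d_0^{-1/2}\}$;
\item a uniform index $I_{jg}\in[r]$.
\end{itemize}
Components are indexed by $i=(g,l)\in[m]\times[r]$. Let $b_{ij}=1$ if $I_{jg}=l$, and $b_{ij}=0$ otherwise. Define
\[
\bu_j=\frac1{\sqrt m}\sum_{g}\bu_{jg},\qquad\rho(\by)=\frac{\by}{\sqrt{1+\norm\by^2/100}},\qquad a_j=\langle\bu_j,\rho(\bx^j)\rangle,\qquad a_0=5 .
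\]
Thus $\norm{\bu_j}=1$, $\norm{\rho(\by)}<10$ and $|a_j|<10$.

\medskip\noindent\textbf{The functions.} Fix a non-decreasing $\Gamma\in C^\infty(\reals)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The chain is
\[
\Phi(\bx)=-\sum_{j=1}^T\Gamma(a_{j-1}-4)(a_j+10)+\frac{\norm\bx^2}{20}.
\]
It satisfies $\Phi\ge-20T$ and $\Phi(0)\le0$. The current link is detected by a narrow gate and a wide gate,
\[
\theta_j=\Gamma(a_{j-1}-4)\,\Gamma\Big(1-\sum_{k\ge j}\Gamma(a_k-1)\Big),\qquad
\omega_j=\Gamma(a_{j-1}-3)\,\Gamma\Big(1-\sum_{k\ge j}\Gamma(a_k-2)\Big).
\]
Let $\chi(t)=(r^t-1)/(r-1)$, with $\chi=0$ if $r=1$. For $i=(g,l)$, set $\phi_i=\Phi+\nu_i+A_i$, where
\[
\nu_i=\sum_{j=1}^T\theta_j\Big(a_j-r\sqrt m\,b_{ij}\langle\bu_{jg},\rho(\bx^j)\rangle\Big),\qquad
A_i=A\Big(1+\frac12\sum_{j=1}^T(rb_{ij}-1)\chi(\omega_j)\Big).
\]
The term $\nu_i$ hides the current link in $m$ of the components. The amplitude $A_i$ raises exactly those components beforehand, at an exponential rate. Since $\sum_lb_{(g,l)j}=1$ for all $g$ and $j$,
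\begin{equation}\label{eq:mean}
\frac1{mr}\sum_i\phi_i=\Phi+A .
\end{equation}
The following lemmas are proved in Appendix \ref{app:def}.

\begin{lemma}[Large gradient]\label{lem:grad}
There is an absolute $c_0\in(0,1]$ such that $\norm{\gr\Phi(\bx)}\ge c_0$ whenever $a_T<1$.
\end{lemma}

\begin{lemma}[Curvature]\label{lem:curv}
There is an absolute $C_1\ge20$ such that, if $A\ge C_1\max\{T,\sqrt m\}$, then everywhere
\[
\phi_i>0\quad\text{and}\quad\norm{\gr^2\phi_i}\le\mu^2\phi_i,\qquad\text{where }\mu=C_1\big(\log r+(\sqrt m/A)^{1/2}\big).
\]
If $r=1$, then also $\norm{\gr^2\phi_i}\le C_1\sqrt m$.
\end{lemma}

\begin{lemma}[Lifting]\label{lem:lift}
If $\mu>0$ and a smooth $\phi>0$ satisfies $\norm{\gr^2\phi}\le\mu^2\phi$ everywhere, then both functions $(\bx,z)\mapsto e^{\pm\mu z}\phi(\bx)$ are $(0,4\mu)$--smooth.
\end{lemma}

\begin{lemma}[Slow progress]\label{lem:info}
Let $d_0$ be large enough in terms of $T,m,r$. If an algorithm makes at most $Tmr/12800$ queries of the form $(\phi_i(\bx),\gr\phi_i(\bx))$, then its output satisfies $a_T<1$ with probability at least $3/4$.
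\end{lemma}

\noindent\emph{Proof of Theorem \ref{thm:lower}.} For a length $\lambda$ chosen below, set
\[
A=\frac{c_0B}{2\eps\lambda},\qquad T=\Big\lfloor\frac{c_0\Delta}{2C_1\eps\lambda}\Big\rfloor .
\]
Since $\Delta\le B$, we have $A\ge C_1T$. In both cases below $\lambda=\cO(R(L))$. Because $\Delta/(\eps R(L))=\cN(L)/n\ge C_*$, a large enough $C_*$ gives $T\ge1$ and $T=\Omega(\cN(L)/n)$.

In each case we choose $m,r$ with $mr\ge n/6$ and $A\ge C_1\sqrt m$. We then form $n$ non-negative functions whose average is $\Phi+A$ or $\cosh(\mu z)(\Phi+A)$, and each of which can be evaluated, with its gradient, by at most one query to some $\phi_i$. The average is at most $A$ at the origin and at least $A-20T\ge0$ everywhere. Its gradient norm is at least $\norm{\gr\Phi}$.

Finally we replace each function $f$ by $(2\eps\lambda/c_0)f(\cdot/\lambda)$. The result has $F(0)\le B$ and $F(0)-F^*\le\Delta$. By Lemmas \ref{lem:grad} and \ref{lem:info}, an algorithm with at most $Tmr/12800=\Omega(\cN(L))$ queries outputs a point with $\norm{\gr F}\ge2\eps$ with probability at least $3/4$. By averaging, the same holds for some fixed value of the hidden data. It remains to make the choices and to check that the rescaled components are $(L_0,M)$--smooth.

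\medskip\noindent\emph{Case 1: $L_0\le M^2B$.} Put $t=\sqrt n\eps/(MB)$ and $\lambda=C_2\log(1+t)/M$, where the absolute constant $C_2\ge1$ is fixed below. Then $\lambda=C_2R(M^2B)\le2C_2R(L)$. Let
\[
N=\lfloor n/2\rfloor,\qquad m=\min\{N,\lfloor(A/C_1)^2\rfloor\},\qquad r=\lfloor N/m\rfloor .
\]
As $A\ge C_1T\ge C_1$, we have $m\ge1$. Also $A\ge C_1\sqrt m$ and $n/6\le mr\le n/2$.

Take the $2mr$ functions $\frac n{2mr}e^{\pm\mu z}\phi_i(\bx)$ together with $n-2mr$ zero functions. By \eqref{eq:mean}, their average is $\cosh(\mu z)(\Phi+A)$. Multiplying by a positive constant preserves $(0,4\mu)$--smoothness. So, by Lemmas \ref{lem:curv} and \ref{lem:lift}, the rescaled components are $(0,4\mu/\lambda)$--smooth, and we need $4\mu\le M\lambda$.

Let $\zeta=\sqrt n/A$. Then
\[
\zeta=\frac{2C_2}{c_0}\,t\log(1+t)\le\frac{2C_2}{c_0}t^2,\qquad\frac{\sqrt m}A\le\min\{1,\zeta\},\qquad r\le\max\{1,C_1^2\zeta^2\}.
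\]
The last bound holds because either $m=N$ or $m\ge(A/C_1)^2/2$. We use that $\log(1+\alpha y)\le\alpha\log(1+y)$ for $\alpha\ge1$ and $y\ge0$. This gives
\[
\log r\le4\log(1+\sqrt{C_1\zeta})\le4\sqrt{C_1}\log(1+\sqrt\zeta).
\]
Also $(\sqrt m/A)^{1/2}\le\min\{1,\sqrt\zeta\}\le2\log(1+\sqrt\zeta)$. With $C_3=4C_1(4\sqrt{C_1}+2)$, we obtain
\[
4\mu\le C_3\log(1+\sqrt\zeta)\le C_3\sqrt{2C_2/c_0}\,\log(1+t).
\]
The choice $C_2=2C_3^2/c_0$ makes the right-hand side equal to $M\lambda$.

\medskip\noindent\emph{Case 2: $L_0>M^2B$ and $n\eps^2\le c_*L_0B$.} We may assume $c_*\le c_0^2/(4C_1^2)$. Then $\sqrt nM\eps/L\le1$ and $L\le2L_0$, so $R(L)\ge\sqrt n\eps/(3L_0)$. Take $m=n$, $r=1$, the functions $\phi_i$ themselves, and $\lambda=2C_1\sqrt n\eps/(c_0L_0)=\cO(R(L))$. We have
\[
A=\frac{c_0^2L_0B}{4C_1\sqrt n\,\eps^2}\ge C_1\sqrt n .
\]
By Lemma \ref{lem:curv}, the rescaled components are positive, and their Hessians have norm at most $2\eps C_1\sqrt n/(c_0\lambda)=L_0$. \qed

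\section{Proof of Theorem \ref{thm:obl}}\label{app:obl}

Let $W=M^2B\Delta/\eps^2$. For the class $\cF_2(0,M,B,\Delta)$, the inequality $\log(1+t)\le t$ gives $\cN(M^2B)\ge\sqrt2\,W\ge2C_*$. By Theorem \ref{thm:lower}, every algorithm with at most $c_*W$ queries succeeds with probability at most $1/4$ on some member of that class.

Consider an algorithm for $n$ components with preassigned indices and $Q\le c_*nW/16$ queries. Given $(f_1,f_2)$ in the two-component class, put $\frac n2f_1$ and $\frac n2f_2$ at two uniformly random distinct positions, and put zero functions elsewhere. This is a member of $\cF_n(L_0,M,B,\Delta)$ with the same average. The index sequence is independent of the positions, so the expected number of queries to these two positions is at most $2Q/n\le c_*W/8$. It exceeds $c_*W$ with probability at most $1/8$.

Aborting just before that happens yields an algorithm for $(f_1,f_2)$ with at most $c_*W$ queries. Hence, for some pair and some positions, the original algorithm succeeds with probability at most $1/4+1/8<1/2$. \qed

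\section{Proof of Deferred Lemmas}\label{app:def}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

Assumption \ref{as:smooth} holds with $L_1=0$, because each positive part is at most $L_0\norm{\bx-\by}$. Fix $\bx$ and let $g_i=\norm{\gr f_i(\bx)}$. If $g_i>0$, a step of length $g_i/(L_0+Mg_i)\le1/M$ along $-\gr f_i(\bx)$ decreases $f_i$ by at least $g_i^2/(2(L_0+Mg_i))$. Non-negativity gives $g_i^2\le2f_i(\bx)(L_0+Mg_i)$, and so $g_i\le\sqrt{2L_0f_i(\bx)}+2Mf_i(\bx)$. By Jensen's inequality,
\[
\norm{\gr F(\bx)}\le\frac1n\sum_ig_i\le\sqrt{2L_0F(\bx)}+2MF(\bx).
\]
If $F(\bx)\le F^*+3\Delta$, then $F(\bx)\le4B$, and the right-hand side is at most $G/2$. Both remaining claims follow. \qed

\subsection{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}

Let $\tau\le q$ be the number of steps made, so that $E=\{\tau=q\}$. For $k\ge\tau$, set $\bx_k=\bx_\tau$, $\bv_k=\bv_\tau$ and $h_k=0$. Let $e_k=\norm{\bv_k-\gr F(\bx_k)}$. For $k<\tau$ we have $\norm{\bv_k}>\eps/2$, so $h_k\bar L_1\le2\beta$. The smoothness hypothesis therefore applies along every step.

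\medskip\noindent\emph{Step 1: curvature under the stale weights.} In the finite-sum setting, define for $z\in\reals^n$ the norm
\[
|z|_p=\Big(\sum_i\frac{z_i^2}{n^2p_i}\Big)^{1/2}.
\]
It is monotone in each $|z_i|$. The Cauchy--Schwarz inequality and the bounds $p_i\ge1/(2n)$ and $2nsp_i\ge s_i$ give
\begin{equation}\label{eq:norm}
\frac1n\sum_i|z_i|\le|z|_p\le\Big(\frac2n\sum_iz_i^2\Big)^{1/2},\qquad|(s_i)_i|_p\le\sqrt2\,s .
\end{equation}
Let $\gamma_{k,i}=\norm{\gr f_i(\bx_{k+1})-\gr f_i(\bx_k)}$ and $D_k=|(\gamma_{k,i})_i|_p$. The triangle inequality and \eqref{eq:norm} give
\[
\norm{\gr f_i(\bx_k)}\le s_i+\norm{\gr F(\bx_0)}+\sum_{j<k}\gamma_{j,i},\qquad\norm{\gr F(\bx_0)}\le\norm{\gr F(\bx_k)}+\sum_{j<k}D_j .
\]
Consequently,
\[
\big|(\norm{\gr f_i(\bx_k)})_i\big|_p\le\sqrt2\,(s+\norm{\gr F(\bx_k)})+3\sum_{j<k}D_j .
\]
We combine this with Assumption \ref{as:smooth} and \eqref{eq:norm}. For every $\by$ on the segment $[\bx_k,\bx_{k+1}]$, we get
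\begin{equation}\label{eq:local}
\norm{\gr F(\by)-\gr F(\bx_k)}\le\big|(\norm{\gr f_i(\by)-\gr f_i(\bx_k)})_i\big|_p\le\ell_k\norm{\by-\bx_k},
\end{equation}
where
\[
\ell_k=\sqrt2\big(L_0+\bar L_1\norm{\gr F(\bx_k)}+Ms\big)+3M\sum_{j<k}D_j .
\]
In the stochastic setting, read $|\cdot|_p$ as the root mean square over $\xi$, also in the definition of $D_k$. Then \eqref{eq:local} with $M=0$ follows directly from the hypotheses. The rest of the proof covers both settings.

Put $U_k=h_k\ell_k$. From \eqref{eq:local}, the bound $\norm{\gr F(\bx_k)}\le\norm{\bv_k}+e_k$ and the definition of $h_k$,
\begin{equation}\label{eq:U}
D_k\le U_k\le\sqrt2\beta\eps+3\beta e_k+\frac{3\beta}k\sum_{j<k}D_j ,
\end{equation}
where the last term is absent for $k=0$. That term uses $Mh_k\le\beta/k$, which is the purpose of $Mk\eps$ in the stepsize.

\medskip\noindent\emph{Step 2: the estimator's error.} Given the history before the $k$-th batch is drawn, the increment of $\bv_k-\gr F(\bx_k)$ is a mean of $q$ independent centered vectors, each with second moment at most $D_k^2$. Therefore
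\begin{equation}\label{eq:var}
\E e_k^2\le\E e_0^2+\frac1q\sum_{j<k}\E D_j^2 .
\end{equation}
In the finite-sum setting $e_0=0$. In the stochastic setting $\E e_0^2\le\sigma^2/q^2\le\eps^2/900\le5\beta^2\eps^2$.

We claim that
\begin{equation}\label{eq:claim}
(\E e_k^2)^{1/2}\le3\beta\eps\quad(k\le q),\qquad(\E U_k^2)^{1/2}\le2\beta\eps\quad(k<q).
\end{equation}
Suppose that the second bound holds for all $j<k$, where $k\le q$. Then \eqref{eq:var} gives $\E e_k^2\le9\beta^2\eps^2$. If $k<q$, Minkowski's inequality in \eqref{eq:U} gives
\[
(\E U_k^2)^{1/2}\le\beta\eps(\sqrt2+9\beta+6\beta)\le2\beta\eps .
\]
This proves \eqref{eq:claim} by induction.

On $E^c$ we have $\norm{\gr F(\bw^+)}\le\eps/2+e_q$. Since $\pr(e_q>\eps/2)\le36\beta^2\le1/64$, we obtain \eqref{eq:early}.

\medskip\noindent\emph{Step 3: descent.} For $k<\tau$, integrating \eqref{eq:local} along the step gives
\[
F(\bx_{k+1})\le F(\bx_k)-h_k\norm{\bv_k}+h_k(e_k+U_k/2).
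\]
As a function of $\norm{\bv_k}$, the length $h_k$ is non-increasing and the product $h_k\norm{\bv_k}$ is non-decreasing. Hence $h_k\le\bar h_k$ and $h_k\norm{\bv_k}\ge\bar h_k\eps/2$. Summing over $k<\tau$ proves \eqref{eq:descent} with
\[
Z=\frac1{\eps H}\sum_{k<q}\bar h_k(e_k+U_k/2).
\]
The $\bar h_k$ are determined by $\bw$, so \eqref{eq:claim} gives $\E Z\le4\beta=1/16$. \qed

\subsection{Proof of Lemma \ref{lem:grad}}

Let $j\ge1$ be the first index with $a_j<5$, so that $\Gamma(a_{j-1}-4)=1$. Write $\by=\bx^j$ and $\varsigma=\sqrt{1+\norm\by^2/100}$. The $j$-th block of $\gr\Phi$ is
\[
V=\frac{\by}{10}-\alpha J\bu_j,\qquad J=\frac1\varsigma\Big(I-\frac{\by\by^\top}{100\varsigma^2}\Big),\qquad\alpha=1+\Gamma'(a_j-4)(a_{j+1}+10),
\]
with $\alpha=1$ if $j=T$. Here $1\le\alpha\le\bar\alpha:=1+20\sup\Gamma'$. The matrix $J$ is positive definite, with $\norm J\le1$ and $J\by=\varsigma^{-3}\by$.

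We show that $V\ne0$ for every $\alpha\in[1,\bar\alpha]$ and every $\by$ with $a:=\langle\bu_j,\rho(\by)\rangle\le5$. If $V=0$, then $10\alpha\bu_j=\varsigma^3\by$. So $\varsigma^3\norm\by\ge10$ and $a=\norm\by/\varsigma$. Then $\varsigma^{-2}=1-a^2/100\ge3/4$, and $\varsigma^3\norm\by=a\varsigma^4\le80/9<10$. This is a contradiction.

By rotation invariance, we may take $\bu_j=(1,0)$ and $\by\in\reals^2$. The admissible pairs $(\by,\alpha)$ then form a fixed closed set. On it, $\norm V$ is continuous, positive and at least $\norm\by/10-\bar\alpha$. Its infimum is therefore a positive absolute constant. \qed

\subsection{Proof of Lemma \ref{lem:curv}}

In this proof $C$ denotes absolute constants. Call a function \emph{tame} if its value, gradient and Hessian are bounded in norm by an absolute constant. For a unit vector $\bu$, the function $\langle\bu,\rho(\cdot)\rangle$ is tame, by direct differentiation. Products of two tame functions are tame, and so is $\Gamma$ of a tame function.

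\medskip\noindent\emph{The chain.} The $j$-th summand of $\Phi$ is tame and depends only on blocks $j-1$ and $j$. The even summands together have a block-diagonal Hessian, and so do the odd ones. Hence $\norm{\gr^2\Phi}\le C$.

\medskip\noindent\emph{The gates.} Let $\Sigma=\sum_{k\ge j}\Gamma(a_k-c)$ with $c\in\{1,2\}$. Its Hessian is block diagonal, so $\norm{\gr^2\Sigma}\le C$. Since $\Gamma\ge0$, we have $(\Gamma')^2\le2\sup|\Gamma''|\cdot\Gamma$, and thus $\norm{\gr\Sigma}^2\le C\Sigma$. The derivatives of $\Gamma$ at $1-\Sigma$ vanish when $\Sigma\ge1$. So $\Gamma(1-\Sigma)$ is tame, and hence $\theta_j$ and $\omega_j$ are tame.

If $\omega_j\ne0$, then $a_{j-1}>3$ and $a_k<3$ for all $k\ge j$. At any point this holds for at most one $j$. If $\theta_j\ne0$, then $a_{j-1}>4$ and $a_k<2$ for all $k\ge j$, so $\omega_j=1$. All derivatives of $\Gamma$ vanish wherever $\Gamma$ does, so a gate that vanishes at a point has vanishing derivatives there. Consequently, at any point at most one link $j$ contributes to the sums in $\nu_i$ and $A_i$ and to their derivatives. If none does, the bounds below on $A_i$ and $\nu_i$ are trivial.

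\medskip\noindent\emph{The amplitude.} If $b_{ij}=1$, then $A_i=A(1+r^{\omega_j})/2$. If $b_{ij}=0$, then $A_i=A(1-\chi(\omega_j)/2)$. In both cases $A_i\ge A/2$. For $r\ge2$, we have $\norm{\gr^2r^{\omega_j}}\le C(\log r)^2r^{\omega_j}$ and $r^{\omega_j}/(r-1)\le2$. So in both cases
\[
\norm{\gr^2A_i}\le C(\log r)^2A_i .
\]
This also holds for $r=1$, where $A_i=A$ is constant.

\medskip\noindent\emph{The hiding term.} Where $\theta_j\ne0$, tameness gives $|\nu_i|+\norm{\gr^2\nu_i}\le C(1+r\sqrt m\,b_{ij})$. There $\omega_j=1$, so $A_i\ge Ar/2$ if $b_{ij}=1$. Hence, everywhere,
\[
|\nu_i|+\norm{\gr^2\nu_i}\le C\sqrt m\,A_i/A .
\]

Combining these bounds with $\Phi\ge-20T$ and $A_i\ge A/2$, we get
\[
\phi_i\ge A_i\Big(1-\frac{40T+C\sqrt m}A\Big),\qquad\norm{\gr^2\phi_i}\le C\Big((\log r)^2+\frac{\sqrt m}A\Big)A_i .
\]
For large enough $C_1$, the first inequality gives $\phi_i\ge A_i/2>0$. The second then gives both Hessian bounds. \qed

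\subsection{Proof of Lemma \ref{lem:lift}}

We first show that $\norm{\gr\phi}\le\mu\phi$. Along any unit-speed line, $\psi=(\log\phi)'$ satisfies $\psi'\le\mu^2-\psi^2$. Suppose that $\psi(t_0)<-\mu$. Then for $t\ge t_0$ the function $\psi$ decreases and satisfies $\psi'\le-c\psi^2$, with $c=1-\mu^2/\psi(t_0)^2>0$. This forces $\psi\to-\infty$ in finite time, which is impossible. So $\psi\ge-\mu$ along every line, in both directions, which proves the claim.

Let $f=e^{\pm\mu z}\phi$. The block-diagonal and off-diagonal parts of $\gr^2f$ each have norm at most $\mu^2f$, and $|\partial_zf|=\mu f$. Hence $\norm{\gr^2f}\le2\mu\norm{\gr f}$. For points $\by,\by'$ at distance $t\le1/(4\mu)$, Gr\"onwall's inequality gives
\[
\norm{\gr f(\by')-\gr f(\by)}\le(e^{2\mu t}-1)\norm{\gr f(\by)}\le4\mu t\norm{\gr f(\by)},
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:info}}

By conditioning on its seed, we may assume that the algorithm is deterministic. Let $Q=\lfloor Tmr/12800\rfloor$.

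\medskip\noindent\emph{Truncated components.} Let $\phi_i^{[j]}$ be obtained from $\phi_i$ by replacing every $\Gamma(a_k-c)$ with $k\ge j$ and $c\in\{1,2,3,4\}$ by zero. It coincides with $\phi_i$ on the open set $O_j=\{\bx:a_k<1\text{ for all }k\ge j\}$.

In $\phi_i^{[j]}$, all terms of links beyond $j$ vanish, and the gates of link $j$ become $\theta_j=\Gamma(a_{j-1}-4)$ and $\omega_j=\Gamma(a_{j-1}-3)$. The term $\theta_ja_j$ of $\nu_i$ then cancels the only remaining occurrence of $a_j$ in $\Phi$. So, for $i=(g,l)$, the function $\phi_i^{[j]}$ is determined by the data of links $1,\dots,j-1$, by $b_{ij}$, and by $b_{ij}\bu_{jg}$.

\medskip\noindent\emph{An idealized oracle.} This oracle keeps a counter $j$, initially $1$. On a query $(i,\bx)$ with $i=(g,l)$, it reveals $b_{ij}$. If $b_{ij}=1$, it also reveals $\bu_{jg}$, and we call the pair $(j,g)$ \emph{found}. It answers with the value and gradient of $\phi_i^{[j]}$ at $\bx$. Once more than $m/400$ pairs of link $j$ are found, it reveals all data of that link and increases $j$. The run ends if $j$ exceeds $T$.

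All answers are functions of the revealed information. Given that information, the unrevealed vectors $\bu_{kg}$ keep their original independent laws, and each unrevealed $I_{kg}$ is uniform on the values not yet tested. We bound the probabilities of two bad events in this idealized run.

\medskip\noindent\emph{The counter exceeds $T$.} Consider a query to an unfound pair $(j,g)$ that has received fewer than $r/2$ queries so far. It finds the pair with conditional probability at most $2/r$. At most $2Q/r$ pairs ever receive $r/2$ or more queries. So the expected number of found pairs is at most $4Q/r$. The counter exceeds $T$ only if more than $Tm/400$ pairs are found. By Markov's inequality, this has probability at most $1600Q/(Tmr)\le1/8$.

\medskip\noindent\emph{A point leaves $O_j$.} Consider a query point, or the output, chosen while the counter is $j\le T$. Let $k\ge j$. At most $m/400$ of the orthonormal vectors $\bu_{kg}$ have been revealed, so their contribution to $a_k$ is at most $10\sqrt{1/400}=1/2$. Conditionally, the rest of $a_k$ is a sum of independent signs whose coefficients have squared norm at most $100/(md_0)$. By Hoeffding's inequality, it reaches $1/2$ with probability at most $e^{-d_0/800}$. Choose $d_0$ so that $(Q+1)Te^{-d_0/800}\le1/8$. Then, with probability at least $7/8$, every such point lies in the current $O_j$.

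\medskip
With probability at least $3/4$, neither bad event occurs. In that case, by induction over the queries, the idealized and true oracles give the same answers. The two runs then have the same output. It lies in some $O_j$ with $j\le T$, so it satisfies $a_T<1$. \qed

\end{document}
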